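# A Short Optimality Proof for ℓ₀-Regularized Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phan and Idé showed that their ℓ₀-regularized update for the weights of a mixture model can be computed to global optimality in quadratic time. This paper gives a short, self-contained proof of that theorem. The idea is to assign to each component a cost for making its weight small. These costs are ordered like the data, so one inequality determines both which weights should be small and what values all the weights should take. The proof needs no exchange argument, tie-breaking rule or Karush–Kuhn–Tucker analysis. We also correct two boundary omissions in the published pseudocode, and show that linear time suffices after sorting.

## 1 Introduction

Fitting a mixture model involves deciding how many components to keep. A convenient strategy is to start with too many and let the estimated weights single out the useful ones, as in the variational method of Corduneanu and Bishop [1]. The objective for the weights contains their logarithms, however, so no weight ever becomes zero.

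Phan and Idé [6] address this by charging a penalty for every weight above a threshold $\epsilon$. Their main result [6, Theorem 4.1] is that an algorithm called `SWSA` solves the resulting non-convex problem in $O(K^2)$ time for $K$ components. Their proof, the only one we know, studies the structure of an optimal solution. It locates the small weights by exchanging coordinates, passes through two auxiliary convex programs, and solves the second by a case analysis of its Karush–Kuhn–Tucker (KKT) conditions.

A different route is to certify optimality directly. Everett [2] observed that a Lagrange multiplier can do this over any set, convex or not. Hou et al. [4] treat Euclidean projection onto the sparse simplex in this way, relaxing the sum constraint and keeping the cardinality constraint. Idé et al. [5] solve a thresholded problem that has no sum constraint by comparing, in each coordinate, the best values on the two sides of $\epsilon$. Vectors obtained by rescaling and clipping, like our candidates below, are familiar from relative-entropy projections [3, 7].

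We combine these ideas to prove the theorem of [6]. The formulation, the algorithm and its search over the number of small weights are due to Phan and Idé. Our contribution is the argument in Lemma 4.1 and Theorem 4.1, together with its linear-time consequence. For completeness, Section 3 also gives a brief proof of the other theorem of [6], which concerns the choice of the penalty. No proof below relies on a cited result.

## 2 Background: the mixture weight update

Let $a_k$ be the average posterior probability that a sample belongs to component $k$. As in [6], these numbers are positive and sorted:

$$0<a_1\le\dots\le a_K,\qquad \sum_{k=1}^K a_k=1 .$$

Let $\Delta$ be the set of vectors in $\mathbb R^K$ whose entries are positive and sum to one. The unregularized update is

$$\min_{\boldsymbol\pi\in\Delta}\ L(\boldsymbol\pi),\qquad L(\boldsymbol\pi)\equiv-\sum_{k=1}^K a_k\ln\pi_k . \tag{2.1}$$

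A zero weight makes $L$ infinite, so nothing is lost by excluding it.

Our only tool is the function $h(x,b)\equiv x-b\ln x$ for $x,b>0$. Its derivative in $x$ is $1-b/x$, so it strictly decreases up to $x=b$ and strictly increases afterwards. For $\boldsymbol\pi\in\Delta$ and $c>0$,

$$\sum_{k=1}^K h(\pi_k,ca_k)=1+cL(\boldsymbol\pi). \tag{2.2}$$

Taking $c=1$ shows that $\boldsymbol a$ is the unique solution of (2.1).

## 3 The mixed-integer formulation

Given $\tau,\epsilon>0$, the problem posed in [6, Eq. (3.8)] is

$$\begin{aligned}\min_{\boldsymbol\pi,\boldsymbol y}\quad & L(\boldsymbol\pi)+\tau\textstyle\sum_{k=1}^K y_k\\ \text{s.t.}\quad&\textstyle\sum_{k=1}^K\pi_k=1,\quad \pi_k\ge0,\quad y_k\ge\pi_k-\epsilon,\quad y_k\in\{0,1\}.\end{aligned} \tag{3.3}$$

DEFINITION 1. *A weight is called small if it is at most $\epsilon$. We write $\nu(\boldsymbol\pi)$ for the number of weights of $\boldsymbol\pi$ that are not small.*

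For fixed $\boldsymbol\pi$, the best choice is $y_k=0$ when $\pi_k$ is small and $y_k=1$ otherwise. We therefore identify (3.3) with

$$\min_{\boldsymbol\pi\in\Delta}\ g(\boldsymbol\pi),\qquad g(\boldsymbol\pi)\equiv L(\boldsymbol\pi)+\tau\nu(\boldsymbol\pi). \tag{3.4}$$

The next statement is [6, Theorem 3.1], with part (ii) made quantitative and part (iii) extended to every $\epsilon$. It is not used in the proof of the main theorem.

THEOREM 3.1. *Fix $\epsilon>0$.*

(i) *The objective of (3.3) is convex, and its constraints define a polytope when each $y_k$ is relaxed to $[0,1]$.*

(ii) *For all sufficiently large $\tau$, every solution has at least $K-1$ small weights.*

(iii) *For all sufficiently small $\tau>0$, the only solution is the minimizer $\boldsymbol a$ of (2.1).*

*Proof.* (i) Every term of the objective is convex. The relaxed constraints are linear and confine all variables to $[0,1]$.

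(ii) Let $\boldsymbol q\in\Delta$ have $K-1$ weights equal to $\min\{\epsilon,1/K\}$, and let $\tau>L(\boldsymbol q)$. If $\nu(\boldsymbol\pi)\ge2$, then $g(\boldsymbol\pi)\ge2\tau>g(\boldsymbol q)$.

(iii) For each $k$ with $a_k>\epsilon$, the number $h(\epsilon,a_k)-h(a_k,a_k)$ is positive. Let $\tau$ be less than all of these numbers. Then, for every $k$, the function $h(x,a_k)+\tau\mathbf 1[x>\epsilon]$ has its unique minimum at $x=a_k$. By (2.2), the sum of these functions at $x=\pi_k$ is $1+g(\boldsymbol\pi)$. □

## 4 Optimality of the algorithm for the ε-sparse problem

The search in [6] allows at most $K-1$ small weights. This presumes the intended regime $K\epsilon<1$, which we assume here. Remark 4.1 covers all other values of $\epsilon$.

For $0\le m<K$, scale $\boldsymbol a$ by a factor $c>0$ and clip the first $m$ entries at $\epsilon$:

$$\bigl(\min\{\epsilon,ca_1\},\ \dots,\ \min\{\epsilon,ca_m\},\ ca_{m+1},\ \dots,\ ca_K\bigr). \tag{4.5}$$

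The sum of the entries is continuous, strictly increasing and unbounded in $c$, and it is at most one at $c=1$. Hence it equals one for exactly one factor $c_m$, and $c_m\ge1$. Let $\boldsymbol p^m\in\Delta$ be the vector (4.5) at $c=c_m$.

LEMMA 4.1. *If $\boldsymbol\pi\in\Delta$ has at least $m$ small weights, in any positions, then $L(\boldsymbol\pi)\ge L(\boldsymbol p^m)$.*

*Proof.* Put $b_k=c_ma_k$. Requiring $x\le\epsilon$ raises the minimum of $h(x,b_k)$ by

$$d_k\equiv h(\min\{\epsilon,b_k\},b_k)-h(b_k,b_k)=\int_\epsilon^\infty\max\Bigl\{\frac{b_k}{x}-1,\,0\Bigr\}\,dx .$$

The integral shows that $0\le d_1\le\dots\le d_K$. Thus, by (2.2),

$$\begin{aligned}1+c_mL(\boldsymbol\pi)=\sum_k h(\pi_k,b_k)&\ \ge\ \sum_k h(b_k,b_k)+\sum_{k:\,\pi_k\le\epsilon}d_k\\ &\ \ge\ \sum_k h(b_k,b_k)+\sum_{k\le m}d_k\\ &\ =\ \sum_k h(p^m_k,b_k)=1+c_mL(\boldsymbol p^m).\qquad\square\end{aligned}$$

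We now state the algorithm. Put $a_0=0$ and $A_j=\sum_{k\le j}a_k$. For $0\le j\le m$, consider the vector

$$\pi_k=\begin{cases}\epsilon,& j<k\le m,\\ c\,a_k,&\text{otherwise.}\end{cases} \tag{4.6}$$

Its entries sum to one exactly when $c$ equals

$$c(j,m)\equiv\frac{1-(m-j)\epsilon}{1-A_m+A_j}. \tag{4.7}$$

**Algorithm 1** `SWSA`$(\boldsymbol a,\tau,\epsilon)$ of [6], with its boundary cases restored

1. Compute $A_0,\dots,A_K$. Set $t\leftarrow|\{k\ge1:a_k<\epsilon\}|$ and $\boldsymbol\pi^*\leftarrow\boldsymbol a$.
2. **For** each $m=1,\dots,K-1$ with $a_m>\epsilon$:
   - Try $j=t,t-1,\dots,0$, with $c\leftarrow c(j,m)$, **until** $ca_j<\epsilon\le ca_{j+1}$.
   - Form $\boldsymbol\pi$ by (4.6).
   - **If** $g(\boldsymbol\pi)<g(\boldsymbol\pi^*)$, set $\boldsymbol\pi^*\leftarrow\boldsymbol\pi$.
3. **Return** $\boldsymbol\pi^*$.

The formula, search order and stopping test are those of [6], where $j$ is called $\hat k$. There are two corrections: $\boldsymbol a$ takes part in the comparison, and the search may reach $j=0$ when $t>0$. Section 5.1 shows that both are necessary. We also form $\boldsymbol\pi$ only after the search stops, since the test needs only $c$. Arithmetic operations, comparisons and logarithms are counted at unit cost.

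THEOREM 4.1. *Algorithm 1 returns a global minimizer of (3.3) in $O(K^2)$ time.*

*Proof.* Take any $\boldsymbol\pi\in\Delta$, and let $m$ be its number of small weights. Then $m<K$ because $K\epsilon<1$. We have $\nu(\boldsymbol p^m)\le K-m=\nu(\boldsymbol\pi)$, so Lemma 4.1 gives $g(\boldsymbol p^m)\le g(\boldsymbol\pi)$. Hence the best of $\boldsymbol p^0,\dots,\boldsymbol p^{K-1}$ is a global minimizer.

It remains to check that the algorithm compares these vectors. If $a_m\le\epsilon$, which includes $m=0$, then $\boldsymbol p^m=\boldsymbol a$, the initial candidate. If $a_m>\epsilon$, let

$$j_m\equiv|\{k\ge1:c_ma_k<\epsilon\}|\le t<m .$$

Whenever a pair $(j,c)$ with $j<m$ satisfies the test $ca_j<\epsilon\le ca_{j+1}$, we have $c>0$ and the vectors (4.5) and (4.6) coincide. The pair $(j_m,c_m)$ satisfies the test, so $c(j_m,m)=c_m$ and the search stops. Wherever it stops, the resulting vector has the form (4.5) and sums to one. Therefore $c=c_m$, $j=j_m$ and $\boldsymbol\pi=\boldsymbol p^m$.

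Each of the fewer than $K$ rounds makes at most $K$ constant-time tests, then forms and evaluates one vector in $O(K)$ time. □

REMARK 4.1. The assumption $K\epsilon<1$ served only to exclude $K$ small weights, and one more candidate removes it. If $K\epsilon=1$, add the uniform vector, which is the only vector with $K$ small weights. If $K\epsilon>1$, let step 2 run through $m=K$. In that case the sum in (4.5) increases strictly until it reaches $K\epsilon>1$. So $c_K\ge1$ still exists and is unique, and $c_Ka_1<\epsilon$. Thus $j_K\ge1$, the search never reaches the undefined value $c(0,K)$, and both proofs apply unchanged.

The description (4.5) also shows how to avoid repeating work between rounds.

COROLLARY 4.1. *Problem (3.3) can be solved in $O(K)$ time for sorted $\boldsymbol a$, and in $O(K\log K)$ time otherwise.*

*Proof.* Clipping one more entry cannot increase the sum in (4.5). Hence $c_m$ is nondecreasing in $m$, and $j_m$ is nonincreasing. Each search may therefore start where the previous one stopped, for at most $2K$ tests in total. When $a_m>\epsilon$, the last $K-m$ weights of $\boldsymbol p^m$ exceed $\epsilon$, and (4.6) gives

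$$g(\boldsymbol p^m)=L(\boldsymbol a)+\sum_{j_m<k\le m}a_k\ln\frac{a_k}{\epsilon}-(1-A_m+A_{j_m})\ln c_m+\tau(K-m).$$

With prefix sums, this takes constant time to evaluate. Only the winning vector needs to be formed. □

## 5 Example and comparison

**5.1 The boundary cases.** Let $\boldsymbol a=(0.18,0.40,0.42)$ and $\epsilon=0.2$. Then $\boldsymbol p^0=\boldsymbol p^1=\boldsymbol a$ and $\boldsymbol p^2=(0.2,0.2,0.6)$, with $j_2=0$. Put

$$\tau_0=L(\boldsymbol p^2)-L(\boldsymbol a)=0.18\ln0.9+0.40\ln2+0.42\ln0.7\approx0.108 .$$

The better candidate is $\boldsymbol a$ for $\tau<\tau_0$ and $\boldsymbol p^2$ for $\tau>\tau_0$.

Read literally, the pseudocode in [6] never stores $\boldsymbol a$ as its answer, and for $m=2$ it tries only $j=1$. The only vector it can return is $(0.24,0.20,0.56)$. This is never optimal, because it has the same penalty as $\boldsymbol a$ and a larger value of $L$. So the first correction is needed for $\tau<\tau_0$ and the second for $\tau>\tau_0$. Both omissions concern the pseudocode and leave the method of [6] intact.

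**5.2 Comparison of the proofs.** Table 1 lists the steps of the original proof and what takes their place. The main saving is that Lemma 4.1 compares an explicit candidate with an arbitrary vector. Nothing has to be established beforehand about an optimal solution, not even its existence.

| Step in [6] (their numbering) | In this paper |
|---|---|
| Tie-breaking convention (4.13) | Not needed |
| Position of the small weights, Lemma 4.1(i) | The costs $d_k$ are sorted |
| Ordering of optimal weights, Lemma 4.1(ii), and again for (4.17) | Not needed |
| Programs (4.16) and (4.17), and their comparison | Not needed |
| KKT system (4.18), with $m+1$ multipliers | Identity (2.2), with one scalar |
| Active constraints, Lemma 4.2 | Read off from (4.5) and $c_m\ge1$ |
| Primal and dual feasibility at the break-point | The test makes (4.5) and (4.6) coincide |

Table 1: Steps in the two proofs of the main theorem.

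## 6 Conclusions

We have derived the global optimality of Phan and Idé's weight update from one inequality. A vector with $m$ small weights pays at least the $m$ lowest coordinate costs, and the rescaled and clipped vector $\boldsymbol p^m$ pays exactly those. The argument covers ties and all positive $\tau$ and $\epsilon$. It also shows that the break-point moves in only one direction, which makes the update linear in $K$ after sorting.
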